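\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{{\mathcal{A}}}
\def\CC{{\mathbb{C}}}
\def\PP{{\mathbb{P}}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\uu{{\bf u}}
\def\ee{{\bf e}}
\def\ff{{\bf f}}
\def\ep{\varepsilon}

\title{\bf The Generic Rank of Biquadratic Tensors and the Abo--Brambilla Conjecture in Degrees at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for all $m,n\ge 2$, a general complex $m\times n\times m\times n$ biquadratic tensor has biquadratic rank
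$$\max\left\{mn,\ \left\lceil \frac{m(m+1)n(n+1)}{4(m+n-1)}\right\rceil\right\}.$$
More precisely, we determine, for every $r$, the dimension of the set of tensors of biquadratic rank at most $r$. This is the biquadratic analogue of the Alexander--Hirschowitz theorem. We then show that tensors of bidegree $(d,2)$ have no defective secant varieties when $d\ge3$ and both dimensions are at least three. Together with published results, this proves the conjecture of Abo and Brambilla on two-factor Segre--Veronese varieties whenever both degrees are at least two. We also determine all secant dimensions for bisymmetric tensors whose two largest dimensions are at least six. The main new tool is a form of the differential Horace method in which one point transfers two conditions to a hyperplane. No computer calculation is needed.
\end{abstract}

\section{Introduction}

The ground field in this paper is $\CC$, except where real tensors are mentioned explicitly. We write $\circ$ for the outer product and put $t_k=k(k+1)/2$.

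\begin{definition}
A tensor $\A=(a_{i_1j_1i_2j_2})\in\CC^{m\times n\times m\times n}$ is biquadratic if its entries are unchanged by exchanging $i_1$ with $i_2$, and by exchanging $j_1$ with $j_2$. These tensors form a space $BQ(m,n)$ of dimension $t_mt_n$. The biquadratic rank $BR(\A)$ is the least $r$ such that
$$\A=\sum_{k=1}^r\lambda_k\,\x^{(k)}\circ\y^{(k)}\circ\x^{(k)}\circ\y^{(k)}.$$
The secant variety $\sigma_r(m,n)$ is the closure of $\{\A: BR(\A)\le r\}$. The generic biquadratic rank $g(m,n)$ is the least $r$ with $\sigma_r(m,n)=BQ(m,n)$.
\end{definition}

Motivated by elasticity and by the singular values of third order tensors, Qi, Hu and Zhang \cite{QHZ19} studied such decompositions. They proved that $BR(\A)\le mn\min\{t_m,t_n\}$, and asked when the biquadratic rank equals the rank. This leads to a basic question: how many terms does a biquadratic tensor really need? Each term has $m+n-1$ parameters, so the expected dimension of $\sigma_r(m,n)$ is
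$$\min\{r(m+n-1),\ t_mt_n\}.$$
A secant variety of smaller dimension than expected is called defective.

For symmetric tensors, the defective cases were classified by Alexander and Hirschowitz \cite{AH95}. Abo and Brambilla \cite{AB13} conjectured a complete list for the tensors $\x^a\otimes\y^b$ of bidegree $(a,b)$, that is, for two-factor Segre--Veronese varieties. Biquadratic tensors are the case $(2,2)$. Defective examples in this case go back to \cite{Ab08,Bo05,CGG08}. The conjecture was proved by Ballico, Bernardi and Catalisano \cite{BBC12} when one factor is a projective line, and by Galuppi and Oneto \cite{GO22}, building on \cite{AB13}, when $a,b\ge3$. Results with more factors are known when all degrees are at least three \cite{ABGO24}, when two degrees are at least three and the others at least two \cite{Ba24}, and for products of lines and planes \cite{BBM23}. A general theorem of Taveira Blomenhofer and Casarotti \cite{TC23} determines $g(m,n)$ up to an additive error of $m+n-1$. To our knowledge, the bidegrees $(d,2)$ with $d\ge2$ have remained open in general. The difficulty is that the usual induction ends at symmetric matrices, where already two tangent spaces are dependent.

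We settle all of these bidegrees. In the next section, we prove an independence result for tuples of symmetric matrices. In Section 3, we treat the exceptional cases by a degeneration described by a tournament. In Section 4, we recall the differential Horace method and prove a version which transfers two conditions per point. In Section 5, we find the dimension of every $\sigma_r(m,n)$ with $m,n\ge2$, and deduce the value of $g(m,n)$ and a uniqueness result. In Section 6, we complete the proof of the Abo--Brambilla conjecture for $a,b\ge2$, and treat the bisymmetric tensors of \cite{QHZ19} whose two largest dimensions are at least six. Section 7 lists what remains open.

Bold lower case letters denote vectors, and $\ee_i$ are the coordinate vectors. Products of vectors are taken in the symmetric algebra. The word ``general'' refers to a nonempty Zariski open set of parameters. Subspaces are independent if their sum is direct.

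\section{Tangent Spaces and Tuples of Symmetric Matrices}

Let $X=\CC^m$. Let $W$ be an irreducible cone of dimension $n$ which spans a vector space $V$ of dimension $M$. By the \emph{format} $(m,d)$ we mean the cone of tensors $\x^d\otimes\w$ with $\x\in X$ and $\w\in W$. It spans $S^dX\otimes V$. Put
$$N(m,d)=\binom{m+d-1}{d}M,\qquad \delta=m+n-1.$$
For $d\ge1$, the tangent space at a point with $\x\ne0$ and $\w$ general is
$$T_d(\x,\w)=\x^{d-1}X\otimes\w+\x^d\otimes T_\w W,$$
and it has dimension $\delta$. We set $T_0(\x,\w)=T_\w W$.

By Terracini's lemma, the dimension of the $r$th secant variety is that of a sum of $r$ general tangent spaces. We say that \emph{$r$ points are independent} if this sum is direct, and that \emph{$r$ points span} if it is the whole space. The annihilator of the sum consists of the forms singular at the $r$ points. A format is \emph{nondefective} if the sum has dimension $\min\{r\delta,N(m,d)\}$ for every $r$. It is enough to check the \emph{critical values} $r=\lfloor N(m,d)/\delta\rfloor$ and $r=\lceil N(m,d)/\delta\rceil$.

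Two standard principles will be used repeatedly.
\begin{itemize}
\item[(P1)] Specializing the points, or applying invertible linear maps and passing to limits of rescaled vectors, gives a lower bound for the dimension of the general sum. Finitely many such bounds hold simultaneously for a general member of an irreducible family.
\item[(P2)] If an irreducible family of vectors spans $P$, then adding a general member of it to a subspace not containing $P$ raises the dimension by one.
\end{itemize}

Unless another cone is specified, $Y=\CC^n$, $V=S^2Y$ and $W=\{\y^2:\y\in Y\}$. The format $(m,2)$ is then the biquadratic one. For $Z=\CC^k$, the tangent spaces of the format $(k,1)$ are
$$L(\z,\y)=Z\otimes\y^2+\z\otimes\y Y\subset Z\otimes S^2Y.$$

\begin{lemma}\label{pencil}
If $k=1$, then $s\le n$ general spaces $L(\z,\y)$ have a sum of codimension $t_{n-s}$. If $k\ge2$ and $\z_1,\dots,\z_n$ are pairwise independent, then the spaces $L(\z_i,\ee_i)$ are independent, and the quotient by their sum is
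\begin{equation}\label{quot}
\bigoplus_{i<l}\bigl(Z/\langle\z_i,\z_l\rangle\bigr)\otimes\ee_i\ee_l .
\end{equation}
In particular, $\lceil k/2\rceil n$ points span in the format $(k,1)$.
\end{lemma}
{\bf Proof} Take $\y_i=\ee_i$ and compare the coefficients of the monomials $\ee_i\ee_l$. The quotient (\ref{quot}) vanishes if $k=2$. For larger $k$, write $Z$ as a sum of $\lceil k/2\rceil$ planes. \qed

The next proposition takes the place of the missing nondefectivity of symmetric matrices. Its proof combines the splitting of \cite{AOP09} with an induction in steps of two, as in \cite{AB09}.

\begin{proposition}\label{tuples}
Let $m,n\ge3$, and suppose that
\begin{equation}\label{cap}
(n-2)c+2s\le n^2,\qquad\mbox{where } c=\lceil 2s/m\rceil .
\end{equation}
Then $s$ points are independent in the format $(m,1)$. If $m\ge4$ and $s\ge n$, this remains true when $s-n$ of the vectors $\z$ are confined to a given subspace $K\subset X$ of codimension two.
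\end{proposition}

We begin with pairs and triples of matrices.

\begin{lemma}\label{blocks}
Let $Z=\CC^k$ with $k\in\{2,3\}$, and let $0\le c<n$. Put
$$h=n-c,\qquad a=\lfloor kc/2\rfloor,\qquad b=\lfloor n+h(n-2)/2\rfloor .$$
Then $a\le b$, and $a$ general spaces $L(\z,\y)$ together with $b-a$ general spaces $Z\otimes\y^2$ are independent.
\end{lemma}
{\bf Proof} The inequality follows from $c\le n-1$. We fix $h$ and use induction on $c$. If $c=0$, then $a=0$ and $b\le t_n$, so (P2) applies. If $c=1$, then $a=1$ and $n+(b-1)=t_n$. Take $\z=\ee_1$ and apply (P2) in each $\ee_i\otimes S^2Y$.

Let $c\ge2$, and let $Y'\subset Y$ have codimension two. Replacing $(c,n)$ by $(c-2,n-2)$ lowers $a$ by $k$ and $b$ by $h+2$. Choose the vectors $\y$ of this smaller configuration in $Y'$, and call its members old. By induction, their intersections with $Z\otimes S^2Y'$ are independent. It remains to work in $Z\otimes Q$, where $Q=S^2Y/S^2Y'$ has dimension $2n-1$. There each old $L(\z,\y)$ contributes the plane $\z\otimes(\y Y/\y Y')$.

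Take the $k$ new spaces $L$ to be $L(\ee_i,\y_i)$, with $\y_i\in Y$ general. The subspaces $\ee_i\otimes\y_iY$ inject independently into $Z\otimes Q$. Dividing by them leaves $\bigoplus_i\ee_i\otimes Q_i$, where $Q_i=Q/\y_iY$ has dimension $n-1$.

Specialize each old $\z$ to some $\ee_i+\ee_l$ with $i\ne l$. There are $\lfloor k(c-2)/2\rfloor$ of them, so we can use each index at most $c-2$ times. The corresponding plane is then spanned by $\ee_i\otimes\y\y_l$ and $\ee_l\otimes\y\y_i$. The map $\y\mapsto\y\y_l$ from $Y'$ to $Q_i$ is injective, and up to a scalar it does not depend on $\y_l$. So the old planes give at most $c-2$ independent vectors in $Q_i$. The other $h+1$ new vectors give general squares in $Q_i$. As $(c-2)+(h+1)=n-1$, all these vectors are independent by (P2). \qed

{\bf Proof of Proposition \ref{tuples}.} If $c\ge n$, then (\ref{cap}) gives $s\le n$ and hence $c\le\lceil2n/3\rceil<n$. So $c<n$, and (\ref{cap}) says that $s\le b$ in the notation of Lemma \ref{blocks}.

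Write $X$ as a direct sum of blocks of dimension two and at most one block of dimension three. If $m\ge4$, let $K$ be the sum of all blocks but one of dimension two. Since $s\le\lfloor mc/2\rfloor$, we can distribute the vectors $\z$ among the blocks, with at most $\lfloor kc/2\rfloor$ in a block of dimension $k$. At most $c<n$ of them lie outside $K$. Each $L(\z,\y)$ is the direct sum of the corresponding space for its own block and of the spaces $Z\otimes\y^2$ for the other blocks $Z$. In each block we obtain subspaces of distinct members of the family in Lemma \ref{blocks}, and these are independent. \qed

\section{The Exceptional Cases}

A tensor in $\sigma_r(m,n)$ has an $mn\times mn$ matrix flattening of rank at most $r$. This turns out to be the only source of defectivity.

\begin{proposition}\label{exc}
Let $2\le m\le n$. Then $\sigma_{mn-k}(m,n)$ has codimension $t_k$ in each of the following cases:
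$$\begin{array}{ll}
m=2,\ 0\le k\le n; & m=3,\ 0\le k\le3;\\
(m,n)=(4,4),\ 0\le k\le2;\qquad & (m,n)=(4,5),\ 0\le k\le1;\\
(m,n)=(4,6),\ k=0; & (m,n)=(5,5),\ k=0.
\end{array}$$
\end{proposition}

We use a toric degeneration in the spirit of \cite{Dr08}. Choose a tournament on $\{1,\dots,m\}$, that is, one arrow $a\to b$ or $b\to a$ for each pair of vertices. Attach an integer $s_a\ge0$ to each vertex. In the following lemma we do not assume $m\le n$.

\begin{lemma}\label{tour}
Suppose that every vertex $a$ is of one of the following kinds, and define $\kappa_a$ accordingly.
\begin{itemize}
\item[(i)] No arrow leaves $a$, and $s_a\le n$. Then $\kappa_a=t_{n-s_a}$.
\item[(ii)] Only the arrow $a\to b$ leaves $a$, $s_a=n-1$ and $s_b\le n$. Then $\kappa_a=n+1-s_b$.
\item[(iii)] We have $s_a=n$, and either one arrow leaves $a$; or two arrows leave $a$ and $\sum_{a\to b}s_b\ge\binom n2$; or three arrows leave $a$, $n=4$, and $s_b=4$ whenever $a\to b$. Then $\kappa_a=0$.
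\end{itemize}
Then for $r=\sum s_a$, the codimension of $\sigma_r(m,n)$ is at most $\sum\kappa_a$.
\end{lemma}
{\bf Proof} Let $Z_a$ be spanned by $\ee_a^2$ and the $\ee_a\ee_b$ with $a\to b$. Then $S^2X=\bigoplus Z_a$. Take $s_a$ points with $\x=\ee_a+\tau\sum_{a\to b}\xi_b\ee_b$, multiply all the basis vectors $\ee_i^2$ of $S^2X$ by $\tau$, and let $\tau\to0$. Then $\x^2/\tau$ tends to $\z=\ee_a^2+2\sum_{a\to b}\xi_b\ee_a\ee_b$, and $\x\ee_b$ tends to $\ee_a\ee_b$ for every $b\ne a$. Thus in $Z_a\otimes S^2Y$ we obtain $s_a$ general spaces $L(\z,\y)$ and, for each arrow $a\to b$, $s_b$ general vectors $\ee_a\ee_b\otimes\y^2$. It suffices to show that their sum has codimension at most $\kappa_a$.

Case (i) is Lemma \ref{pencil}. In case (ii), the spaces $L$ leave codimension $n+1$, and adding all of $\ee_a\ee_b\otimes S^2Y$ would leave codimension one. So (P2) applies.

In case (iii), we must span the quotient (\ref{quot}). We may replace the general squares $\y^2$ by arbitrary elements of $S^2Y$, because minors are linear in each column and squares span $S^2Y$. With one arrow the quotient is zero. With two arrows it has $\binom n2$ summands of dimension one, and either arrow can supply any of them. With three arrows it has six summands of dimension two, and any two arrows can supply any of them. We assign two summands to each pair of arrows, which uses four vectors per arrow. \qed

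{\bf Proof of Proposition \ref{exc}.} The bilinear forms vanishing at $mn-k$ general points form a space $B$ of dimension $k$. Their pairwise products are singular at all the points. For suitable coordinate points, $B=\langle x_1y_1,\dots,x_1y_k\rangle$. So for general points the products span a space of dimension $t_k$, and the codimension is at least $t_k$.

The reverse inequality follows from Lemma \ref{tour}. For $m=2$, take $1\to2$ and $(s_1,s_2)=(n,n-k)$. For $m=3$, take a directed cycle with $k$ of the $s_a$ equal to $n-1$ and the others equal to $n$.

In the other cases, put the tournament on the larger factor. For $k=0$ and $m=4$, take all out-degrees at most three and all $s_a=4$. For $(5,5)$, take all out-degrees equal to two and all $s_a=5$. For $(4,4)$ and $k=1,2$, take
$$2\to1,\quad 2\to4,\quad 1\to3,\quad 1\to4,\quad 4\to3,\quad 3\to2,$$
with $(s_a)=(4,4,4,3)$ and $(4,4,3,3)$, respectively. For $(4,5)$ and $k=1$, take
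$$1\to2\to3\to1,\qquad 4\to a\to5\ \ (a=1,2,3),\qquad 5\to4,$$
with $(s_a)=(4,4,4,4,3)$. \qed

\section{Single and Double Horace Steps}

Write $X=H\oplus\CC\ee$. Let $\partial$ be the derivation with $\partial H=0$ and $\partial\ee=1$. Then $S^dX=S^dH\oplus\ee S^{d-1}X$, and $\partial$ identifies the second summand with $S^{d-1}X$. For $\x\notin H$ we have
\begin{equation}\label{der}
\partial\,T_d(\x,\w)=T_{d-1}(\x,\w).
\end{equation}
In this section we assume that $q$ points are independent in the format $(m-1,d)$, and we put
$$\ep=N(m-1,d)-q(\delta-1).$$

The first lemma is the differential Horace method of Alexander and Hirschowitz \cite{AH95}; see also \cite{AB13}. It holds for any cone $W$. We include a proof, since the next lemma modifies it.

\begin{lemma}\label{single}
Let $m,d\ge2$ and $0\le j\le\min\{\ep,s\}$. Suppose that
\begin{itemize}
\item[(a)] $s$ points are independent in the format $(m,d-1)$, even when $j$ of them have $\x\in H$;
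\item[(b)] $s-j$ points span in the format $(m,d-2)$.
\end{itemize}
Then the tangent spaces at $q+s$ points of the format $(m,d)$, which are general subject to $q$ of them having $\x\in H$, have a sum of dimension at least
$$\min\{(q+s)\delta,\ N(m,d)-\ep+j\}.$$
\end{lemma}
{\bf Proof} Multiply $S^dH$ by $\tau^7$, leave $\ee S^{d-1}X$ fixed, and let $\tau\to0$. Call $S^dH\otimes V$ the trace and $S^{d-1}X\otimes V$ the residue.

Each of the $q$ points with $\x\in H$ gives a tangent space of the format $(m-1,d)$ in the trace, and the vector $\x^{d-1}\otimes\w$ in the residue. Take $s-j$ fixed general points. By (\ref{der}), each gives $T_{d-1}(\x,\w)$ in the residue.

Take the last $j$ points with first vector $\x+\tau^4\ee$, where $\x\in H$. Each gives in the residue the hyperplane $\x^{d-2}H\otimes\w+\x^{d-1}\otimes T_\w W$ of $T_{d-1}(\x,\w)$. It also gives $\x^d\otimes\w$ in the trace, because
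$$(\x+\tau^4\ee)^{d-1}\bigl(\x-(d-1)\tau^4\ee\bigr)=\x^d+O(\tau^8).$$

By (P2), the trace contributes dimension $q(\delta-1)+j$. By (a), the last $s$ points contribute dimension $s\delta-j$ in the residue. By (b) and (\ref{der}), they span the residue modulo $S^{d-1}H\otimes V$. So by (P2), the residue contributes $\min\{s\delta-j+q,N(m,d-1)\}$. Adding the two contributions gives the result. \qed

Each transferred condition uses up one of the points available for (b). For biquadratic tensors there are not always enough points. The remedy comes from Lemma \ref{pencil}: the $n$ points needed to span $S^2Y$ already span $\CC^2\otimes S^2Y$. This allows a point to transfer a second condition.

Write $H=K\oplus\CC\ff$. A \emph{transfer plane} is a space
$$\langle\x^2,\x\ff\rangle\otimes\y^2,\qquad \x\in H,\ \y\in Y.$$

\begin{lemma}\label{double}
Let $W$ be the cone of squares, $d=2$, $m\ge4$ and $n\ge3$. Suppose that $s$ satisfies (\ref{cap}), and that $j_1,j_2\ge0$ satisfy
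$$j_1+2j_2\le\ep,\qquad s-j_1-j_2\ge n.$$
Suppose also that $j_2$ general transfer planes and $q$ general tangent spaces of the format $(m-1,2)$ are independent. Then the conclusion of Lemma \ref{single} holds with $j=j_1+2j_2$.
\end{lemma}
{\bf Proof} Multiply $S^2H$ by $\tau^7$ and $\ff\ee$ by $\tau^2$, and leave $K\ee$ and $\ee^2$ fixed. For $\x\in H$, let $\bar\x$ be its component in $K$. We use four kinds of points.

Each of the $q$ points with $\x\in H$ gives its tangent space in the trace, and $\bar\x\otimes\y^2$ in the residue.

For $s-j_1-j_2$ points, take $\x\in X$ general and multiply its $\ff$-coordinate by $\tau^{-2}$. The combined effect of the two scalings is the identity on $\ee X$, and tends to zero on $S^2H$. So these points give general spaces $L(\x,\y)$ in the residue.

For the other points, take the first vector to be $\x+\tau^v\ee$ with $\x\in H$, where $v=4$ for $j_1$ points and $v=6$ for $j_2$ points. With $\uu\in K$, the scaling gives
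$$\begin{aligned}
(\x+\tau^v\ee)\uu&\mapsto\tau^v\uu\ee+\tau^7\x\uu, &
(\x+\tau^v\ee)^2&\mapsto2\tau^v\bar\x\ee+O(\tau^{v+1}),\\
(\x+\tau^v\ee)\ff&\mapsto\tau^{v+2}\ff\ee+\tau^7\x\ff,\quad &
\x^2-\tau^{2v}\ee^2&\mapsto\tau^7\x^2-\tau^{2v}\ee^2 .
\end{aligned}$$
For $v=4$, we obtain $\x^2\otimes\y^2$ in the trace and $H\otimes\y^2+\bar\x\otimes\y Y$ in the residue. For $v=6$, we obtain a general transfer plane in the trace and $K\otimes\y^2+\bar\x\otimes\y Y$ in the residue. The residual spaces have codimension one and two, respectively, in $L(\bar\x,\y)$.

By hypothesis and (P2), the trace contributes dimension $q(\delta-1)+j$. By Proposition \ref{tuples}, the last $s$ points contribute $s\delta-j$ in the residue. At least $n$ of them are general, so by Lemma \ref{pencil} they span the residue modulo $K\otimes S^2Y$. The vectors $\bar\x\otimes\y^2$ range over a spanning set of this subspace, and we conclude as before. \qed

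The following lemma verifies the hypothesis on transfer planes.

\begin{lemma}\label{planes}
Let $5\le m\le n$ and $q\ge(m-1)n$. Suppose that $q$ points span in the format $(m-2,2)$. Then the independence hypothesis of Lemma \ref{double} holds whenever $2j_2\le\ep$.
\end{lemma}
{\bf Proof} Put $a=m-1$. Let $F\ne0$ be a biquadratic form on $H\times Y$ which is singular at $q$ general points. We claim that $F$ is irreducible. If $F=GG'$, then at each point either one factor is singular or both vanish.

If $G$ is linear in $\x$, it vanishes at fewer than $a$ of the points. By Lemma \ref{pencil}, $G'$ is singular at fewer than $\lceil a/2\rceil n$ of them. This gives $q<an$. The same argument applies if $G$ is linear in $\y$. If $G=G(\x)$ and $G'=G'(\y)$ are quadratic, then $q<t_a+n\le an$.

Finally, let both factors be bilinear. Suppose that $G$ is singular at $u$ of the points and $G'$ at no more than $u$. Then $u<a$, and $G$ descends to $\CC^{a-u}\times\CC^{n-u}$. So it vanishes at fewer than $(a-u)(n-u)$ of the other points. Hence $q<2u+(a-u)(n-u)\le an$. Each case contradicts $q\ge an$, which proves the claim.

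The directional derivative $\partial_\ff F$ is nonzero. Otherwise $F$ would be a form on $(H/\CC\ff)\times Y$ singular at $q$ general points.

A transfer plane imposes the conditions $F(\x,\y)=\partial_\ff F(\x,\y)=0$. Let $F_1,F_2$ be linearly independent forms singular at the $q$ points. If a general transfer plane imposed dependent conditions on their span, we would have $F_1\partial_\ff F_2=F_2\partial_\ff F_1$. By irreducibility, $F_1$ would divide the nonzero form $\partial_\ff F_1$, which is impossible. So each new general transfer plane imposes two conditions, as long as two dimensions remain. \qed

When the format $(m-1,d)$ is nondefective, we make the \emph{standard choice}
$$q=\lfloor N(m-1,d)/(\delta-1)\rfloor,\qquad s=r-q,$$
where $r$ is a critical value for $(m,d)$. Then $\ep\le\delta-2$ and $|r\delta-N(m,d)|<\delta$, so
\begin{equation}\label{srange}
N(m,d-1)-q-\delta<s\delta\le N(m,d-1)-q+2\delta-3 .
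\end{equation}
For $d=2$ we also have $\Delta(m)-1<s<\Delta(m)+2$, where
\begin{equation}\label{Delta}
\Delta(m)=\frac{N(m,2)}{\delta}-\frac{N(m-1,2)}{\delta-1}=\frac M2\left(1-\frac{(n-1)(n-2)}{\delta(\delta-1)}\right).
\end{equation}
This is an increasing concave function of $m$, with $\Delta(1)=M/n$ and $\Delta(n)\ge3M/8$.

\section{The Generic Biquadratic Rank}

We can now give the classification.

\begin{theorem}\label{main}
Let $2\le m\le n$ and $r\ge1$. Then
$$\dim\sigma_r(m,n)=\min\{r(m+n-1),\ t_mt_n\},$$
except when $r=mn-k$ and one of the following holds:
\begin{itemize}
\item[(i)] $m=2$ and $1\le k\le n-1$;
\item[(ii)] $m=3$ or $(m,n)=(4,4)$, and $k\in\{1,2\}$;
\item[(iii)] $(m,n)=(4,5)$ and $k=1$.
\end{itemize}
In these cases $\sigma_r(m,n)$ is defective and has dimension $t_mt_n-t_k$.
\end{theorem}
{\bf Proof} We have $3t_n-t_n=n(n+1)$ and $6t_n-6=(3n-3)(n+2)$. So by Proposition \ref{exc}, $n$ points are independent if $m=2$, and $3n-3$ points are independent if $m=3$. The same proposition covers all larger $r$ for these $m$.

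\emph{The case $m=4$.} Take $q=3n-3$, so that $\ep=6$. By the proof of Proposition \ref{exc}, the forms on $H\times Y$ singular at the $q$ points are the quadratic expressions in a three-dimensional space $B$ of bilinear forms.

We check that three general transfer planes impose six conditions on them. By (P1), we may take $B=\langle x_1y_1,x_2y_1,x_3y_1\rangle$. The forms are then $G(\x)y_1^2$ with $G$ quadratic. If $\partial_\ff G$ vanishes at three general points, it is zero. Then $G$ is a binary quadratic form with three distinct zeros, so $G=0$. Thus the hypothesis on transfer planes holds for $j_2\le3$.

Condition (\ref{cap}) holds for $s\le2n-4$. Also
$$N(4,2)=(5n-10)(n+3)+30 .$$
For $n\ge7$, the critical values satisfy $4n\le r\le5n-7$, so $n+3\le s\le2n-4$. Lemma \ref{double} with $(j_1,j_2)=(0,3)$ gives nondefectivity. For $n=4,5,6$, take $s=2n-4$ and $(j_1,j_2)=(0,n-4)$. We find that $13$, $18$ and $23$ points are independent, respectively. Proposition \ref{exc} covers all larger $r$.

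\emph{The case $m\ge5$.} For $(5,5)$ we have $t_mt_n=25\delta$, and $25$ points span by Proposition \ref{exc}. Now let $n\ge6$. We use induction on $m$ and make the standard choice. We claim that (\ref{cap}) holds and that
\begin{equation}\label{enough}
s-\lceil\ep/2\rceil\ge n .
\end{equation}

Assume the claim. If $(m,n)\ne(5,6)$, then $(m-4)(n-3)\ge4$, which is equivalent to $q\ge(m-1)n$. Moreover $q\ge\lceil N(m-2,2)/(\delta-2)\rceil$, since $\Delta(m-1)\ge1$. By the cases already proved, $q$ points span in the format $(m-2,2)$. So Lemmas \ref{planes} and \ref{double} apply with $j_2=\lfloor\ep/2\rfloor$ and $j_1=\ep-2j_2$, and they give nondefectivity. For $(5,6)$ we have $\ep=3$. We use $(j_1,j_2)=(0,0)$ for $s=8$ and $(j_1,j_2)=(3,0)$ for $s=9$, obtaining the expected dimensions $310$ and $315$.

We turn to the claim. For (\ref{enough}) it suffices that $2\Delta(m)\ge3n+m-2$. Let $n\ge10$. By concavity we need only check $m=5$ and $m=n$, where
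$$2\Delta(5)=\frac{5n(n+1)^2}{(n+3)(n+4)}\ge3n+3,\qquad 2\Delta(n)\ge\frac{3n(n+1)}8\ge4n-2 .$$

For (\ref{cap}) it suffices to consider the larger critical value $r$. From $mc\le2s+m-1$ and (\ref{srange}) we get
$$m\bigl((n-2)c+2s\bigr)\le mn^2+2(m+1)(n+1)+n-10-2r .$$
If $m\ge6$ and $n\ge10$, then $mn-4\delta=(m-4)(n-4)-12\ge2(n-10)$. Hence
$$2r\ge2(m+1)(n+1)\frac{mn}{4\delta}\ge2(m+1)(n+1)+n-10,$$
and (\ref{cap}) follows. If $m=5$ and $n\ge13$, then
$$2s<2\Delta(5)+4=5n-21+\frac{120n+300}{(n+3)(n+4)}\le5n-14 .$$
So $2s\le5(n-3)$ and $c\le n-3$, which again give (\ref{cap}).

The remaining pairs are listed below. The column $E$ shows $(n-2)c+2s$ for the larger value of $s$.
$$\begin{array}{c|cccc||c|cccc}
(m,n)&q&\ep&s&E&(m,n)&q&\ep&s&E\\ \hline
(5,6)&23&3&8,9&34&(6,8)&45&0&13,14&58\\
(5,7)&28&0&10,11&47&(6,9)&51&12&16,17&76\\
(5,8)&32&8&13&62&(7,7)&49&0&11,12&44\\
(5,9)&37&6&14,15&72&(7,8)&58&2&14&52\\
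(5,10)&42&4&16,17&90&(7,9)&67&7&17&69\\
(5,11)&47&2&19&110&(8,8)&72&0&14,15&54\\
(5,12)&52&0&21,22&134&(8,9)&84&0&17,18&71\\
(6,6)&31&5&9,10&36&(9,9)&101&4&18,19&73\\
(6,7)&38&2&11&42&&&&&
\end{array}$$
In every case $E\le n^2$ and (\ref{enough}) holds. \qed

\begin{corollary}\label{rank}
Let $2\le m\le n$. Then
$$g(m,n)=\max\left\{mn,\ \left\lceil\frac{m(m+1)n(n+1)}{4(m+n-1)}\right\rceil\right\}.$$
Furthermore, the following hold.
\begin{itemize}
\item[(i)] If $(m-3)(n-3)\le4$, then the rank and the biquadratic rank of a general tensor in $BQ(m,n)$ both equal $mn$.
\item[(ii)] Over the reals, $g(m,n)$ is the least biquadratic rank taken on a nonempty open set. Every real or complex biquadratic tensor satisfies $BR(\A)\le2g(m,n)$.
\item[(iii)] If $m\ge4$, $n\ge5$ and $(r+1)(m+n-1)\le t_mt_n$, then a general tensor in $\sigma_r(m,n)$ has a unique biquadratic decomposition with $r$ terms, up to their order.
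\end{itemize}
\end{corollary}
{\bf Proof} The formula follows from Theorem \ref{main}. The condition in (i) is equivalent to $g(m,n)=mn$. The $mn\times mn$ flattening of a general biquadratic tensor is invertible, since the identity matrix is such a flattening. So the rank is at least $mn$, which gives (i).

Blekherman and Teitler \cite{BT15} showed, for an irreducible nondegenerate variety with Zariski dense real points, that the least typical real rank is the generic complex rank, and that all real and complex ranks are at most twice this number. This gives (ii).

By \cite[Theorem 1.5]{MM24}, if an irreducible nondegenerate projective variety has nondegenerate Gauss map and $r+1$ general affine tangent spaces are independent, then a general point of its $r$th secant variety has a unique decomposition. Our variety is smooth and not linear, so its Gauss map is nondegenerate. This gives (iii). \qed

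\section{Higher Degrees and Bisymmetric Tensors}

Theorem \ref{main} is the base of an induction which reaches all the remaining bidegrees with both entries at least two.

\begin{theorem}\label{AB}
Let $m,n,a,b\ge2$ and $(a,b)\ne(2,2)$. The cone of tensors $\x^a\otimes\y^b$, with $\x\in\CC^m$ and $\y\in\CC^n$, has a defective secant variety if and only if, up to exchanging the factors, $m=2$, $a$ is even and $b=2$.
\end{theorem}

This is known for $\min\{m,n\}=2$ by \cite{BBC12}, and for $a,b\ge3$ by \cite{GO22}. We have to treat the bidegree $(d,2)$ with $d,m,n\ge3$. In each of the next two propositions, the induction is on the smaller factor.

\begin{proposition}\label{highd}
Let $W$ be the cone of squares, $3\le m\le n$ and $d\ge3$. Then the format $(m,d)$ is nondefective.
\end{proposition}
{\bf Proof} We use induction on $m+d$.

\emph{The case $m=3$.} If $d$ is odd, let $C\subset\PP^2$ be a line, $k=1$ and $q=n(d+1)/2$. If $d$ is even, let $C$ be a smooth cubic, $k=3$ and $q=3nd/2$. In both cases $N(3,d)-N(3,d-k)=q(\delta-1)$.

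Choose general sets $D_1,\dots,D_n\subset C$ of $q/n$ points each. Suppose that the restriction of $F=\sum F_{il}(\x)y_iy_l$ to $C\times\PP^{n-1}$ is singular at $(\x,\ee_i)$ for all $\x\in D_i$ and all $i$. Here $F_{il}=F_{li}$ has degree $d$. Then $F_{il}|_C$ vanishes on the divisor $D_i+D_l$, also when $i=l$. On the line, this divisor has degree $d+1$. On the cubic, it has degree $3d$ and its class is general. So $F_{il}|_C=0$.

By (P1), a form singular at $q$ general points of $C\times\PP^{n-1}$ is therefore divisible by the equation of $C$, and the quotient vanishes at these points. Let $r$ be critical, and add $s=r-q$ general points. Then
\begin{equation}\label{plane}
|s\delta-N(3,d-k)+q|<\delta .
\end{equation}
It suffices to show that $s$ points are independent in the format $(3,d-k)$ and, if $d\ge2k$, span in the format $(3,d-2k)$. Indeed, the forms of bidegree $(d-k,2)$ singular at the $s$ points then have dimension $N(3,d-k)-s\delta$, and they restrict injectively to $C\times\PP^{n-1}$. By (P2), the $q$ points leave dimension $\max\{0,N(3,d)-r\delta\}$.

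For $d=3$ we have $N(3,3)=(5n-5)(n+2)+10$, so $2n\le s\le3n-3$. Theorem \ref{main} and Lemma \ref{pencil} apply. For $d=4$, (\ref{plane}) gives $0\le2s\le3(n-2)$, and Proposition \ref{tuples} applies. For $d\ge5$ we have $q\ge\delta$ and $d-k\ge3$, so independence follows from (\ref{plane}) by induction. For spanning, note that
$$\begin{aligned}
N(3,d-1)-N(3,d-2)-q&=n(dn-1)/2\ge\delta &&\mbox{for odd } d\ge5,\\
N(3,d-3)-N(3,d-5)-q&\ge n(5d-20)/2\ge\delta &&\mbox{for even } d\ge6 .
\end{aligned}$$
Thus $s\delta\ge N(3,d-2)$ in the first case, and $s\delta\ge N(3,d-5)$ in the second. For $d=6$ this gives $s\ge n$, as required. For the other $d$, we use induction and (\ref{der}).

\emph{The case $m\ge4$.} We carry the following statement through the induction, starting from $d=2$:
\begin{quote}
$(*)$ In the format $(m,d)$, $\lfloor N(m,d)/\delta\rfloor-1$ points are independent, even when $\delta$ of them have $\x\in H$.
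\end{quote}
Lemmas \ref{single} and \ref{double} keep $q$ points on $H$, and $q\ge\delta$ in all the applications concerned. So for $d=2$, $(*)$ follows from the proof of Theorem \ref{main}, unless $(m,n)=(5,5)$. In that case apply Lemma \ref{double} with $q=18$, $s=6$ and $j_1=j_2=0$.

Let $d\ge3$. We make the standard choice and apply Lemma \ref{single} with $j=\ep$. This will give both nondefectivity and $(*)$. For $n\ge5$ we have
\begin{equation}\label{big}
N(m-1,3)=\binom{m+1}3t_n\ge3(\delta-1)^2 .
\end{equation}
This is a quadratic inequality for $m=4,5$, and it follows from $\delta\le2n$ for $m\ge6$. For $m=n=4$ we have $N(3,4)=150\ge3(\delta-1)^2$. Hence $q\ge3\delta-3$, unless $(m,n,d)=(4,4,3)$. By (\ref{srange}), we get $(s+1)\delta\le N(m,d-1)$. This also holds in the excluded case, where $s\le13$. So (a) follows from $(*)$.

We check (b) for $d=3$. Here $q\le N(m,2)/6$, as $\delta-1\ge2(m-1)$. By (\ref{srange}) and Lemma \ref{pencil}, it suffices that
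$$\frac{5t_mt_n}{6\delta}\ge\left\lceil\frac m2\right\rceil n+\delta-2 .$$
This holds for $n\ge6$. For $m=4$ and $m=5$ it reads $7n^2\ge35n+18$ and $9n^2\ge47n+32$. For $m\ge6$ the left side is at least $5m(m+1)(n+1)/48$, which exceeds the right side. For $(m,n)=(4,4),(4,5),(5,5)$, the smaller values of $s-\ep$ are $8,13,17$, while $8,10,15$ points suffice.

Finally, let $d\ge4$. Then
$$q\le\frac{m+d-2}{d(\delta-1)}N(m-1,d-1)\le\frac14N(m-1,d-1).$$
Also $N(m-1,d-1)\ge2\delta^2$, by (\ref{big}) or, for $m=n=4$, because $100\ge98$. Now (\ref{srange}) gives $s-\ep>N(m,d-2)/\delta+1$. So (b) follows from Theorem \ref{main} or from the induction hypothesis. \qed

We next add a quadratic factor to an arbitrary cone $W$. For related results with $m=2$ and $m=3$, see \cite{Ba24,BBM23}.

\begin{proposition}\label{addq}
Suppose that $u$ general tangent spaces of $W$ are independent when $un<M$, and span $V$ when $u\ge M/n+1$. Let $2\le m\le n$, and let the format $(m-1,2)$ be nondefective. Then the format $(m,2)$ is nondefective in each of the following cases:
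\begin{itemize}
\item[(i)] $m=2$, $n\ge6$ and $M\ge3n^2$;
\item[(ii)] $m\ge3$, $n\ge6$ and $M\ge3n^2/2$;
\item[(iii)] $3\le m<n\le5$ and $M\ge56$;
\item[(iv)] $(m,n,M)$ is $(3,4,20)$, $(3,4,35)$, $(3,5,35)$ or $(4,5,35)$.
\end{itemize}
\end{proposition}
{\bf Proof} Make the standard choice, and put $u=\lceil s/m\rceil$. It suffices to show that
\begin{equation}\label{two}
s+(n-1)u\le M,\qquad s-\ep\ge M/n+1 .
\end{equation}
The second inequality is condition (b) of Lemma \ref{single} with $j=\ep$. For (a), let each $\x$ be a coordinate vector, and use each coordinate at most $u$ times. Then $\ee_i\otimes V$ receives at most $u$ tangent spaces of $W$, and one general vector of $W$ from every other point. They are independent by the first inequality and (P2), since $un<M$. At most $u\le s-\ep$ of the vectors $\x$ lie outside the coordinate hyperplane $H$.

By (\ref{srange}), the first inequality in (\ref{two}) follows from $q\ge mn+n-3$, that is, from
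$$t_{m-1}M\ge(n+m-2)(mn+n-3).$$
This is clear in case (i). In cases (ii) and (iii) we have $M\ge3n^2/2$. For $m=3$ it then follows from $9n^2/2\ge(n+1)(4n-3)$. For $m\ge4$ it follows from $n+m-2\le(m+1)n/3$ and $9m(m-1)\ge4(m+1)^2$.

The second inequality in (\ref{two}) follows from $\Delta(m)-M/n\ge\delta$. By (\ref{Delta}),
$$\Delta(2)-\frac Mn=\frac{M(n-2)}{n(n+1)},\qquad \Delta(3)-\frac Mn=\frac{M(2n+1)(n-2)}{n(n+1)(n+2)} .$$
This settles (i), and settles (ii) and (iii) for $m=3$. In case (ii) we also have $\Delta(n)-M/n\ge9n^2/16-3n/2\ge2n-1$, and concavity gives the other values of $m$. For $(m,n)=(4,5)$ in case (iii), we have $\Delta(4)-M/5=27M/140\ge8$.

In the four instances of (iv), the pairs $(\ep,s)$ are $(0,8)$, $(0,14)$, $(3,13)$ and $(0,13\mbox{ or }14)$. They satisfy (\ref{two}). \qed

{\bf Proof of Theorem \ref{AB}.} If the factor of degree $d$ is not the larger one, apply Proposition \ref{highd}. Otherwise, relabel so that it is $\CC^n$, with $3\le m<n$. Let $W$ be the cone of $d$th powers, so that $M=\binom{n+d-1}d$.

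By \cite{AH95}, the only defective triples $(n,d,u)$ with $n\ge4$ and $d\ge3$ are $(5,3,7)$, $(4,4,9)$ and $(5,4,14)$. So $W$ satisfies the hypothesis of Proposition \ref{addq}. For this $W$, the format $(2,2)$ is nondefective by \cite{BBC12}. Cases (ii)--(iv) cover every pair $(n,d)$, and induction on $m$ finishes the proof. \qed

The bisymmetric tensors of \cite{QHZ19} are the elements of $S^2\CC^{n_1}\otimes\cdots\otimes S^2\CC^{n_p}$. They are decomposed into terms $\x_1^2\otimes\cdots\otimes\x_p^2$.

\begin{theorem}
Let $p\ge2$, $n_1\ge n_2\ge\cdots\ge n_p\ge2$ and $n_2\ge6$. Then no secant variety of this cone is defective. In particular, the generic bisymmetric rank is
$$\left\lceil\frac{t_{n_1}\cdots t_{n_p}}{n_1+\cdots+n_p-p+1}\right\rceil .$$
\end{theorem}
{\bf Proof} Let $W$ be the cone formed by the first two factors. It is nondefective by Theorem \ref{main}, and its dimension is $n=n_1+n_2-1$. Since $n_1n_2\ge3n$ and $(n_1+1)(n_2+1)\ge4n$, we have $M\ge3n^2$. By cases (i) and (ii) of Proposition \ref{addq}, adding a quadratic factor of dimension $m\le n$ preserves nondefectivity. It also preserves the inequality $M\ge3n^2$, because $t_m\ge(1+(m-1)/n)^2$. So we may add the remaining factors one at a time. \qed

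\section{Final Remarks}

Theorems \ref{main} and \ref{AB} classify the defective two-factor Segre--Veronese varieties with both degrees at least two. They do not cover the bidegrees $(1,d)$ in the Abo--Brambilla conjecture. For more than two factors, we have treated only bisymmetric tensors with $n_2\ge6$. Some restriction is needed there, since the case $n_1=n_2=n_3=2$ with $p=3$ is known to be defective.

For $m=n$, Corollary \ref{rank} places the maximal biquadratic rank between about $n^3/8$ and $n^3/4$, but we have not determined it. Uniqueness for $r=\lfloor t_mt_n/(m+n-1)\rfloor$ is also left open.

Corollary \ref{rank} answers the question of \cite{QHZ19} on the equality of the two ranks for general complex tensors when $(m-3)(n-3)\le4$. In all other dimensions we have $g(m,n)>mn$, so the square flattening cannot decide that question.

\end{document}
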